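# A Short Proof of the Facet Theorem for Partition Inequalities on Complete Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the polytope of edge-survivable networks in a complete graph with $k+1$ parallel edges between any two nodes, where $k$ is the largest connectivity type. Grötschel, Monma and Stoer determined which partition inequalities define facets of this polytope. We give a short, self-contained proof of their theorem for all node types and all proper partitions. It uses a network made of paths between two nodes of highest type, and two edge exchanges at one fixed node. No lifting theorems are needed.

## 1 Introduction

A survivable network must offer a prescribed number of disjoint routes between any two of its locations. Partition inequalities bound from below the number of links that such a network uses between the classes of a partition of the locations. They are among the principal cutting planes for survivable network design; see [KM05] for a survey.

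Special cases of these inequalities were studied by Grötschel and Monma [GM90]. For complete graphs with $k+1$ parallel edges between any two nodes, Grötschel, Monma and Stoer [GMS95, Theorem (3.8)] characterized those that define facets. Their paper proves the case in which all classes are single nodes, all types are at least 2, and the types have odd sum. For the general case it refers to lifting results of Stoer [S92]. The proof adapts a construction of Chou and Frank [CF70], made of nested cycles and a matching, and analyzes its cuts through the intervals of a carefully chosen cyclic order. Networks with a minimum number of edges are also constructed in [SC92] and [F92], but a facet proof needs a whole family of such networks.

In this paper, we prove the full characterization directly. We replace the nested cycles by edge-disjoint paths between two nodes of highest type. The order of the nodes along these paths is irrelevant, and the nodes of odd type can be matched arbitrarily. Consequently the cuts are easy to check, and there is enough freedom to prescribe an edge. It then suffices to leave one fixed node an edge short: two ways of repairing this defect determine the coefficients of all edges between classes.

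Several ingredients come from earlier work. From [GMS95] we take the validity argument, the comparison of solutions by subdividing edges, and the idea of leaving a node one edge short and adding an arbitrary edge there. Serving the odd types by a matching is part of the construction in [CF70, GMS95]. Inserting a node into several paths is the familiar pinching operation, the inverse of the splitting-off of Lovász and Mader (see [M78]). We know of no earlier use of the path construction below. The only outside result needed is Menger's theorem.

Section 2 fixes the model. Section 3 contains the theorem, the construction and the proof.

## 2 The Survivability Model

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges. Every node $s$ has a **type** $r_s\in\mathbf Z_+$, and $k$ denotes the largest type. A set $F\subseteq E$ is **feasible** if $(V,F)$ contains $\min\{r_s,r_t\}$ edge-disjoint paths between any two distinct nodes $s$ and $t$. The polytope $k\mathrm{ECON}(G;r)$ is the convex hull of the incidence vectors of the feasible sets.

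For $\emptyset\ne W\subsetneq V$, the **cut** $\delta(W)$ consists of the edges with exactly one end in $W$. Put

$$r(W):=\max_{s\in W}r_s,\qquad \mathrm{con}(W):=\min\{r(W),\,r(V\setminus W)\}.$$

By Menger's theorem, $F$ is feasible if and only if

$$|F\cap\delta(W)|\ge \mathrm{con}(W)\qquad\text{for all }\emptyset\ne W\subsetneq V. \tag{2.1}$$

We write $x(F):=\sum_{e\in F}x_e$, and $F+e$ and $F-e$ for the addition and deletion of an edge. For disjoint node sets $W_1,\dots,W_p$, the set of edges that join two different ones is $[W_1:\cdots:W_p]$.

## 3 Partition Inequalities

A partition $W_1,\dots,W_p$ of $V$ into $p\ge2$ nonempty classes is **proper** if $r(W_i)\ge1$ for all $i$. Fix such a partition, and let

$$C:=[W_1:\cdots:W_p],\qquad c_i:=\mathrm{con}(W_i),\qquad I_1:=\{i: c_i=1\},\qquad I_2:=\{i:c_i\ge2\}.$$

Its **partition inequality** is

$$x(C)\ \ge\ \rho:=\begin{cases}p-1&\text{if } I_2=\emptyset,\\[2pt] \left\lceil \frac12\sum_{i\in I_2}c_i\right\rceil+|I_1|&\text{otherwise.}\end{cases} \tag{3.1}$$

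**(3.2) Theorem** ([GMS95, S92]). *Let $G$ have $k+1$ parallel edges between any two distinct nodes, let $r\in\mathbf Z_+^V$ have largest entry $k$, and let $W_1,\dots,W_p$ be a proper partition. Then (3.1) is valid for $k\mathrm{ECON}(G;r)$. It defines a facet if and only if*

(a) *$\sum_{i\in I_2}c_i$ is odd, or*

(b) *$I_1\neq\emptyset$, or*

(c) *$p=2$.*

We assume the hypotheses of the theorem from now on. We first shrink the classes, then construct the networks we need, and finally compare coefficients.

### 3.1 Shrinking and Validity

Number the classes so that $r(W_1)\ge\dots\ge r(W_p)$. Then $c_1=r(W_2)$ and $c_i=r(W_i)$ for $i\geq2$. With $m:=c_1$, we have

$$k\ge m=c_1=c_2\ge c_3\ge\dots\ge c_p\ge1.$$

By a **network** we mean a loopless multigraph on $\{1,\dots,p\}$ in which node $i$ has type $c_i$. Feasibility and $\mathrm{con}$ are defined for networks as in Section 2. Shrinking each $W_i$ to the node $i$ turns a set $F\subseteq E$ into a network $H(F)$ with edge set $F\cap C$.

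**(3.3) Lemma.** *If $F$ is feasible, so is $H(F)$. The converse holds if $F$ omits at most one edge of $E\setminus C$.*

**Proof.** For $\emptyset\neq X\subseteq\{2,\dots,p\}$, both $\mathrm{con}(X)$ and $\mathrm{con}(\bigcup_{i\in X}W_i)$ equal $\max_{i\in X}c_i$. So $H(F)$ is feasible exactly when (2.1) holds for the cuts that split no class. A cut that splits a class contains at least $k+1$ edges of $E\setminus C$. If $F$ omits at most one of these, (2.1) holds for that cut too. $\square$

For validity, it now suffices to show that a feasible network has at least $\rho$ edges. Such a network is connected, which settles the case $m=1$. For $m\ge2$ we have

$$\rho=\Big\lceil \tfrac12\sum_{i=1}^p\max\{c_i,2\}\Big\rceil. \tag{3.4}$$

Node $i$ has degree at least $c_i$. If all degrees are at least 2, summing them gives the bound. Otherwise some node has degree 1, hence type 1, and so is neither node 1 nor node 2. No path between two other nodes passes through it. Its deletion therefore preserves feasibility and lowers both the number of edges and (3.4) by one. The bound follows by induction on $p$.

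### 3.2 Networks That Are One Edge Short

We call a network **one short at $w$** if

- it has $\rho-1$ edges, with at most $m$ between any two nodes;
- node $w$ has degree $c_w-1$; and
- $|\delta(X)|\ge\mathrm{con}(X)$ for every nonempty proper node set $X$ other than $\{w\}$ and its complement.

**(3.5) Lemma.** *Suppose that (a), (b) or (c) holds. Then there is a node $w$ at which some network is one short. Moreover, for this $w$ and any two distinct nodes $u,v\ne w$, the network can be chosen to contain an edge $uv$.*

**Proof.** If $p=2$, take $w=2$ and $m-1$ parallel edges. If $m=1$, leave $w=p$ isolated and take a path through the other nodes, in any order. So assume that $m\ge2$ and that (a) or (b) holds.

If (a) holds, choose $w\in I_2\setminus\{1,2\}$ with $c_w$ odd; this is possible because $c_1+c_2$ is even. Otherwise choose $w\in I_1$. Put

$$d_w:=c_w,\qquad d_i:=\max\{c_i,2\}\quad(i\ne w).$$

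In both cases $c_i\le d_i\le m$ for all $i$, and (3.4) gives $\sum_i d_i=2\rho-1$.

Call the nodes $3,\dots,p$ **inner**, and call an inner node $i$ **odd** or **even** according to the parity of $d_i$. Since $d_1=d_2$, the number of odd nodes is odd, and $w$ is one of them. Build a network as follows.

**Step 1.** Divide the odd nodes other than $w$ into pairs, arbitrarily, and join each pair by an edge.

**Step 2.** Color $w$ and one node of each pair red. Color all other inner nodes blue.

**Step 3.** Add $m$ paths $P_1,\dots,P_m$ from node 1 to node 2, each made of its own new edges. A red node $i$ lies on the first $\lfloor d_i/2\rfloor$ paths, and a blue node $i$ on the last $\lfloor d_i/2\rfloor$ paths. Each path visits its inner nodes in an arbitrary order.

Red nodes are odd, so together they occupy at most $(m-1)/2$ paths. Blue nodes occupy at most $m/2$ paths. Hence *no path carries both colors, and some path is a single edge from 1 to 2*. Also, every inner node other than $w$ lies on at least one path.

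*Degrees.* Node $w$ has degree $d_w-1=c_w-1$, and every other node $i$ has degree $d_i$. So there are $\rho-1$ edges, and no degree exceeds $m$.

*Cuts.* A cut that separates 1 from 2 is crossed by all $m$ paths, which is enough. By complementation, it remains to consider a nonempty set $X\ne\{w\}$ of inner nodes. Choose $z\in X$ with $d_z$ largest, so that $\mathrm{con}(X)\le d_z$.

Every path $P_j$ that meets $X$ has at least two edges in $\delta(X)$. The paths through $z$ thus supply at least $2\lfloor d_z/2\rfloor$ edges. This suffices if $z$ is even. If $z$ is odd we need one more edge, and we have it if some edge of Step 1 leaves $X$. Suppose that none does.

- If $z\ne w$, then $X$ contains the partner of $z$.
- If $z=w$, then $X\setminus\{w\}$ is a nonempty union of pairs and even nodes, so it contains a blue node.

Either way, $X\setminus\{w\}$ contains a node whose color differs from that of $z$. A path $P_j$ through that node misses $z$ and supplies two more edges.

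*The prescribed edge.* An edge from 1 to 2 is always present. If $u\in\{1,2\}$ and $v$ is inner, place $v$ next to $u$ on one of the paths through $v$. If $u$ and $v$ are both odd inner nodes, pair them in Step 1. If both are inner and at least one is even, color both blue in Step 2 and make them consecutive on $P_m$. $\square$

### 3.3 Proof of Theorem (3.2)

Validity was shown in Section 3.1. The sets $E$ and $E-e$, for $e\in E$, are feasible, so the polytope has dimension $|E|$. Let $\Phi$ be the face defined by (3.1).

**Necessity.** Suppose that (a), (b) and (c) all fail. Then (3.1) is half the sum of the valid inequalities $x(\delta(W_i))\ge c_i$. Hence $\Phi$ satisfies $x(\delta(W_1))=c_1$ as well as $x(C)=\rho$. These equations are independent, because $p\ge3$ gives $\emptyset\ne\delta(W_1)\subsetneq C$. So $\Phi$ is not a facet.

**Sufficiency.** Fix $w$ as in Lemma (3.5). A network $H$ that is one short at $w$ can be repaired in two ways:

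- add any edge at $w$; or
- replace any edge $uv$ with $u,v\neq w$ by two edges $uw$ and $wv$.

Each repair raises the degree of $w$ and makes no cut smaller. So each gives a feasible network with exactly $\rho$ edges.

A **copy** of $H$ is a set $F$ with $E\setminus C\subseteq F\subseteq E$ and $H(F)=H$. Any two classes are joined by at least $k+1$ edges of $G$, and $H$ calls for at most $k$ of them, which we may choose freely. By Lemma (3.3), either repair of a copy gives a **tight** set, that is, a set whose incidence vector lies in $\Phi$. In particular, $\Phi\ne\emptyset$.

Let $b^Tx=\beta$ be any equation satisfied by all points of $\Phi$.

(i) Let $e\in E\setminus C$. By Lemma (3.3), a repaired copy stays tight when $e$ is deleted. So $b_e=0$.

(ii) Let $e,f\in\delta(W_w)$. Since $w$ has degree at most $k-1$ in $H$, some copy $F$ avoids both edges. The sets $F+e$ and $F+f$ are tight, so $b_e=b_f$. Call this common value $\alpha$.

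(iii) Let $g\in[W_u:W_v]$ with $u,v\ne w$. By Lemma (3.5), we can choose $H$ and its copy $F$ so that $g\in F$. Pick $e\in[W_u:W_w]$ and $f\in[W_v:W_w]$ outside $F$. The sets $F+e$ and $F+e+f-g$ are tight, so $b_g=b_f=\alpha$.

Thus $b^Tx=\alpha\,x(C)$, and $\beta=\alpha\rho$ because $\Phi\neq\emptyset$. The affine hull of $\Phi$ is therefore the hyperplane $x(C)=\rho$, and $\Phi$ is a facet. $\square$

### 3.4 Further Remarks

The proof in [GMS95] makes every node of type at least 3 deficient in turn. This requires a suitable cyclic order for each such node, a separate argument when that node is one of only two nodes of highest type, and another argument for edges between nodes of type 2. Here $w$ is chosen once, and step (iii) treats all edges between the other classes alike. Classes of type 1 are covered by the same argument, and classes with several nodes, including nodes of type 0, require only Lemma (3.3) and step (i).

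The proof applies unchanged when any two nodes are joined by at least $k+1$ edges. It does not address sparser graphs or node-disjoint paths.
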